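\documentclass[12pt]{amsart}
\usepackage[margin = 0.9in]{geometry}
\usepackage{amssymb}

\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[Maximum Likelihood for Non-Oscillating Densities]{Maximum Likelihood without Domination Conditions for Non-Oscillating Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bivariate family of smooth positive densities on a fixed domain can have a maximum likelihood estimate which converges faster than the square root rate. Sarantsev gave such a family and conjectured that there is no univariate one. We show that the conjecture is false even for real analytic log-concave location families, but true for all densities definable in an o-minimal structure. These include all formulas built from arithmetic operations, powers, exponentials and logarithms. For such univariate families, the estimate is asymptotically normal and efficient away from a lower-dimensional set of parameters, with no domination or moment condition. In dimension two, finite continuous Fisher information suffices. In dimension $d \ge 3$, a finite continuous moment of the score of any order $p > d - 1$ suffices, whatever the number of parameters, and $p = d - 1$ does not. The proof rests on a Morrey inequality whose critical exponent is governed by the dimension of the data.
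\end{abstract}

\maketitle

\thispagestyle{empty}

\section{Introduction}

\subsection{Classic results} Let $X_1, \ldots, X_n$ be independent observations in $\mathbb R^d$ with density $f(x, \theta)$, where $\theta \in \Theta \subseteq \mathbb R^k$. The {\it score}, the {\it Fisher information} and the {\it log-likelihood} are
$$
s(x, \theta) = \nabla_{\theta}\ln f(x, \theta),\qquad \Sigma(\theta) = \mathbb E_{\theta}\left[ss^{\top}\right],\qquad \ell_n(\theta) = \sum\limits_{i=1}^n\ln f(X_i, \theta).
$$
We put $s = 0$ wherever the gradient is undefined. Fisher's theorem says that the maximum likelihood estimate (MLE) satisfies
\begin{equation}
\label{eq:Fisher}
\sqrt{n}(\hat{\theta}_n - \theta) \stackrel{d}{\to} \mathcal N(0, \Sigma(\theta)^{-1}).
\end{equation}
The standard proofs need more than smoothness. Cram\'er \cite{Cramer} assumes that derivatives up to the third order have integrable majorants. The version in \cite[Theorem 5.39]{vdV} assumes a square integrable Lipschitz constant for $\ln f(x, \cdot)$. Le Cam \cite{LeCam} showed that for $k = 1$ one can replace domination by conditions on the derivative of $\sqrt f$ in quadratic mean. For general $k$, the method of Ibragimov and Has'minskii \cite[Chapters I and III]{IH} uses moments of order $p > k$, so it demands more with each new parameter.

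Some condition is needed. Sarantsev \cite{Sarantsev} considers pairs $(X, W)$ with $X \mid W \sim \mathcal N(\theta, W)$. Their density can be smooth and positive on a fixed half-plane while the MLE converges faster than $\sqrt n$. He asks whether a univariate family can do the same. He expects that it cannot: in dimension one, a fast rate should require a cusp, a jump, or an endpoint which moves with the parameter \cite[Section 2.3]{Sarantsev}.

\subsection{Our contribution} We settle this question. The answer depends on whether the density is allowed to oscillate. For densities which do not oscillate, we also find, in every dimension, the moment of the score which guarantees~\eqref{eq:Fisher}. We use the standard way to exclude oscillation.

\begin{definition}
An {\it o-minimal structure} is a collection of subsets of the spaces $\mathbb R^j$, $j \ge 1$, with three properties. It contains all semialgebraic sets. It is closed under finite unions, complements, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

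We fix any such structure containing the graph of $\exp$, and call its members {\it tame}. A function or a family of sets is tame if its graph is. A subset of $\mathbb R^k$ is {\it thin} if it is closed, tame, and of dimension less than $k$.
\end{definition}

A thin set is a finite union of manifolds of positive codimension. For $k = 1$, it is finite. By \cite{Wilkie}, a function is tame if it is given by a finite formula involving arithmetic operations, real powers, $\exp$, $\ln$, and case distinctions by inequalities. One can also allow the Gamma function on $(0, \infty)$ and the normal distribution function \cite{DS, Speissegger}. The sine on the whole line is never tame.

\begin{assumption}
\label{asmp:basic}
The sets $D \subseteq \mathbb R^d$ and $\Theta \subseteq \mathbb R^k$ are open, and $q : D\times\Theta \to [0, \infty)$ is tame. With respect to a $\sigma$-finite Borel measure $\nu$ on $D$, the observations have density
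$$
f(x, \theta) = \frac{q(x, \theta)}{N(\theta)},\qquad N(\theta) = \int_Dq(x, \theta)\,\nu(\mathrm{d}x) \in (0, \infty).
$$
Different values of $\theta$ give different distributions.
\end{assumption}

Neither $N$ nor $\nu$ has to be tame. So we allow normalizing constants with no closed form.

\begin{definition}
The family is {\it smooth} if $q$ is positive and $C^1$ on $D\times\Theta$. Here $\nu$ is arbitrary and may be discrete. The family is {\it continuous} if $q(x, \cdot)$ is continuous for every $x$, and $\nu$ is absolutely continuous. The {\it critical exponent} is
$$
m = \min(k, d - 1)\quad\mbox{in the smooth case},\qquad m = \min(k, d)\quad\mbox{in the continuous case}.
$$
\end{definition}

Smooth families are the setting of \cite{Sarantsev}. Nothing is assumed about their behavior near the boundary of $D$ or at infinity. Continuous families may have moving corners and moving supports.

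\begin{assumption}
\label{asmp:moment}
The function $N$ is $C^1$. For some $p \ge 2$ with $p > m$, the function $\theta \mapsto \mathbb E_{\theta}|s(X, \theta)|^p$ is finite and continuous.
\end{assumption}

The next definition collects the conclusions of the classic theory.

\begin{definition}
\label{def:regular}
An open set $\Theta_0 \subseteq \Theta$ is {\it regular} if the following holds.

\textsc{(A)} At each $\theta \in \Theta_0$, the matrix $\Sigma(\theta)$ is finite, and the map $\theta \mapsto \sqrt{f(\cdot, \theta)} \in L^2(\nu)$ is differentiable with derivative $s\sqrt f/2$.

\textsc{(B)} Let $K \subset \Theta_0$ be compact. Let the true value $\theta$ be an interior point of $K$ with invertible $\Sigma(\theta)$. Then every measurable maximizer $\hat{\theta}_n$ of $\ell_n$ over $K$ satisfies~\eqref{eq:Fisher}, with convergence of all moments, and $2(\ell_n(\hat{\theta}_n) - \ell_n(\theta)) \stackrel{d}{\to} \chi^2_k$.
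\end{definition}

By (A) and the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}, no estimate improves on the rate $\sqrt n$ uniformly near such a point $\theta$.

\subsection{Motivation} In the example of \cite{Sarantsev}, the singularity sits at the boundary point $(\theta, 0)$ and slides along the boundary as $\theta$ changes. An interval has only two boundary points, so there is no room to slide. This suggests that the relevant number is $d - 1$, the dimension of the boundary. Our results confirm this for tame families. An oscillating density escapes the count, because one variable tending to infinity can carry both a size and a phase.

\subsection{Overview of our results} Theorems~\ref{thm:main} and~\ref{thm:general} show that $\Theta$ is regular after removal of a thin set, under the following conditions. The number of parameters is arbitrary. Each moment in the table is assumed to be finite and continuous in $\theta$, as in Assumption~\ref{asmp:moment}.

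\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
 & smooth families & continuous families \\ \hline
$d = 1$ & no condition & second moment of the score \\
$d = 2$ & second moment of the score & a moment of order $p > 2$ \\
$d \ge 3$ & a moment of order $p > d - 1$ & a moment of order $p > d$
\end{tabular}
\end{center}

The column for smooth families is sharp. For $d = 2$, this follows from \cite{Sarantsev}. For $d \ge 3$, Theorem~\ref{thm:sharp} gives a family with a finite moment of order $d - 1$ and an inconsistent MLE. Theorem~\ref{thm:fast} shows that without tameness the conjecture fails: univariate real analytic log-concave location families achieve every rate $o(n)$.

\subsection{Organization of the article} Section 2 compares our results with earlier work and explains their limits. Section 3 treats univariate families, and Section 4 treats all dimensions. In Section 5, we construct univariate families with fast rates. Section 6 contains the proof of Theorem~\ref{thm:general}.

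\section{Discussion and further research}

\subsection{Earlier work} The closest general results are those of \cite{LeCam, IH} described above. The threshold $p > k$ comes from the embedding of a Sobolev space on $\mathbb R^k$ into continuous functions. We show that for tame families this embedding behaves as if the parameter had dimension $m$.

Tameness is commonly used in statistics to obtain a finite Vapnik--Chervonenkis dimension. A recent example is \cite{NWG}. In that approach, an integrable envelope is a hypothesis. Likewise, singular learning theory \cite{Watanabe} assumes that the log-likelihood ratio is analytic with values in an $L^p$ space. Here we derive the envelope bounds from tameness.

Univariate families with moving support and finite Fisher information have been treated under specific assumptions on the shape of the density. See Smith \cite{Smith}, and B\"ucher and Segers \cite{BS} for the generalized extreme value family with shape greater than $-1/2$. Theorem~\ref{thm:general} covers all continuous tame univariate families with finite continuous Fisher information at once. Unlike \cite{Smith, BS}, it leaves out a thin set.

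Fast rates in location families are studied through the Hellinger distance in \cite{IH, CV, WG}. We use this standard link in Theorem~\ref{thm:fast}. The new part there is the density.

\subsection{The exceptional set} The thin set cannot be omitted. The univariate family
$$
f(x, \theta) = \frac1{\pi(1 + x^2)}\left(1 + \frac{\theta x}{2\sqrt{1 + \theta^2x^2}}\right)
$$
is smooth and tame. Its score at $\theta = 0$ is $x/2$, so $\Sigma(0) = \infty$.

Some restriction of the search region is also necessary. For instance, the likelihood of a mixture of two normal laws with unknown means and variances is unbounded. However, suppose that a global MLE exists and is consistent. Then, with probability tending to one, it maximizes $\ell_n$ over a small cube around $\theta$. So it satisfies~\eqref{eq:Fisher} at each point of a regular set where $\Sigma$ is invertible. In particular, for smooth tame univariate Lebesgue densities, consistency of the MLE implies its efficiency outside a thin set.

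\subsection{Further research} We do not know whether the exponent $d$ for continuous families is sharp when $d \ge 2$. It would also be useful to bound our constants in terms of the formula for $q$. This would give finite-sample statements with a growing number of parameters.

\section{The Univariate Case}

\subsection{Preliminary remarks} We write $Q(\eta, \delta)$ for the closed cube with center $\eta$ and half-side $\delta$. For a function on a cube, $\osc$ is its maximum minus its minimum, and $\avg$ is its Lebesgue average. Gradients are taken in the parameter. For $I \subseteq \{1, \ldots, k\}$, we let $\eta_I = (\eta_j)_{j \in I}$. The Hellinger distance is
$$
h(\theta, \eta) = \bigl\|\sqrt{f(\cdot, \theta)} - \sqrt{f(\cdot, \eta)}\bigr\|_{L^2(\nu)}.
$$
Positive constants $c, C$ may change from line to line.

We use four facts about tame sets. The first three are in \cite{Dries, DM}. The fourth is the theorem on Hausdorff limits \cite{Limits, LS}.

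\begin{itemize}
\item[(T1)] A set described by finitely many logical operations and real quantifiers applied to tame sets is tame. From a tame family of nonempty sets, one can select points by a tame function.
\item[(T2)] Given finitely many tame functions on a tame set, the set splits into finitely many tame $C^2$ manifolds on which these functions are $C^2$ and have constant sign ($+$, $-$ or $0$). A tame function of one variable is piecewise $C^1$ and monotone. The number of pieces is bounded in each tame family.
\item[(T3)] For a nonempty tame set $S$, we have $\dim(\overline S\setminus S) < \dim S$. Tame maps do not increase dimension. If all fibers of a tame surjection $S \to S'$ have dimension $j$, then $\dim S = j + \dim S'$. If $\dim S \ge j$, then the projection of $S$ to some $j$ coordinates has dimension $j$.
\item[(T4)] Take a tame family of nonempty compact subsets of a bounded set, indexed by a subset of $\mathbb R^d$. The Hausdorff limits of its members which are not themselves members form a tame family, with an index set of dimension at most $d - 1$. If all members have dimension at most $j$, so do all limits.
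\end{itemize}

The next lemma is the source of the number $d - 1$. We state it for general $d$, since we need it again in Section 6.

\begin{lemma}
\label{lemma:avoid}
Let $D \subseteq \mathbb R^d$ be open and tame, with $d \le k$. For each $I \subseteq \{1, \ldots, k\}$ with $|I| = k - d + 1$, let $(H^I_x)_{x \in D}$ be a tame family of subsets of $\mathbb R^I$ of dimension less than $|I|$. Then there is a thin set $E$ with the following property. For each $\theta \notin E$, there are $b > 0$ and a compact set $L \subset D$ such that
$$
\mbox{for every}\ x \in D\setminus L\ \mbox{there is an}\ I\ \mbox{with}\quad Q(\theta_I, b)\cap H^I_x = \varnothing.
$$
\end{lemma}

\begin{proof}
Apply the homeomorphism $u \mapsto u/\sqrt{1 + u^2}$ in each coordinate of the parameter. Then take closures, and add the point $(1, \ldots, 1)$ to each set. In this way, we can assume that each $H^I_x$ is a nonempty compact subset of $[-1, 1]^I$. Let
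$$
\rho(x) = \min\left(\dist(x, \mathbb R^d\setminus D),\ (1 + |x|)^{-1}\right),\qquad \mathcal H_x = \{\rho(x)\}\times\prod\limits_IH^I_x.
$$
The function $\rho$ is positive on $D$, and the sets $\{\rho \ge \varepsilon\}$ are compact subsets of $D$. A Hausdorff limit of sets $\mathcal H_{x_n}$ with $\rho(x_n) \to 0$ is not of the form $\mathcal H_x$. By (T4), such limits form a tame family
$$
\{0\}\times\prod\limits_IG^I_a,\qquad a \in \mathcal A,\qquad \dim\mathcal A \le d - 1,\qquad \dim G^I_a \le k - d.
$$
Let $E_a = \{\theta : \theta_I \in G^I_a\ \mbox{for all}\ I\}$. Every projection of $E_a$ to $k - d + 1$ coordinates has dimension at most $k - d$. By (T3), $\dim E_a \le k - d$. Hence the closure $E$ of $\bigcup_aE_a$ has dimension at most $(d - 1) + (k - d) = k - 1$.

Suppose the conclusion fails at $\theta$. Then there are $x_n$ with $\rho(x_n) \to 0$ and $\dist(\theta_I, H^I_{x_n}) \to 0$ for all $I$. A subsequence of $\mathcal H_{x_n}$ converges in the Hausdorff metric. Therefore, $\theta \in E_a$ for some $a$.
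\end{proof}

\subsection{Fisher information} In dimension one, Lemma~\ref{lemma:avoid} produces an integrable majorant out of the family itself.

\begin{lemma}
\label{lemma:Fisher}
Impose Assumption~\ref{asmp:basic}. If $d = 1$ and the family is smooth, then there is a thin set $E_0$ such that Assumption~\ref{asmp:moment} holds on $\Theta\setminus E_0$ with $p = 2$.
\end{lemma}

\begin{proof}
Put $g = \sqrt q$. Let $H_x$ be the set of $\eta \in \Theta$ which have no neighborhood where $g(x, \cdot)$ is $C^2$ and each of $\partial_jg$, $\partial_j^2g$, $j = 1, \ldots, k$, has constant sign. By (T1)--(T3), this is a tame family of sets of dimension less than $k$. Let $E_0$ be the thin set from Lemma~\ref{lemma:avoid}.

Take $\theta \in \Theta\setminus E_0$. There is a cube $Q = Q(\theta, 2b) \subset \Theta$ which misses $H_x$ for all $x$ outside a compact set $L$. Fix such an $x$. The signs of $\partial_jg$ and $\partial_j^2g$ are constant on $Q$, since $Q$ is connected. So $g(x, \cdot)$ is monotone in each variable, and its maximum over $Q$ is attained at a vertex.

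Also, $|\partial_jg|$ is monotone in the $j$th variable. Starting from $\eta \in Q(\theta, b)$, move a distance $b$ along this variable in the direction in which $|\partial_jg|$ does not decrease. This gives $b|\partial_jg(x, \eta)| \le \max_Qg(x, \cdot)$. Consequently,
\begin{equation}
\label{eq:majorant}
g(x, \eta)^2 + |\nabla g(x, \eta)|^2 \le C\sum\limits_{v}q(x, v),\qquad \eta \in Q(\theta, b),
\end{equation}
where $v$ runs over the vertices of $Q$. By compactness and positivity of $q$, the same bound holds for $x \in L$, with a larger $C$.

The right-hand side of~\eqref{eq:majorant} has integral $C\sum_vN(v) < \infty$. Since $\nabla q = 2g\nabla g$, dominated convergence shows that $N$ is $C^1$ near $\theta$. It also shows that
$$
\mathbb E_{\eta}|s|^2 = \frac1{N(\eta)}\int_D|2\nabla g - g\nabla\ln N|^2\,\mathrm{d}\nu
$$
is finite and continuous there. Finally, $m = 0 < 2$.
\end{proof}

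\subsection{The main result} We can now prove the conjecture from \cite{Sarantsev} for tame families.

\begin{theorem}
\label{thm:main}
Impose Assumption~\ref{asmp:basic}. If $d = 1$ and the family is smooth, then there is a thin set $E$ such that $\Theta\setminus E$ is regular. If $\nu$ is the Lebesgue measure, we can choose $E$ so that $\Sigma$ is invertible on $\Theta\setminus E$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:Fisher}, Theorem~\ref{thm:general} below applies to the open tame parameter set $\Theta\setminus E_0$.
\end{proof}

To match the wording of the conjecture, take any identifiable tame family of Lebesgue densities on $\mathbb R$. Call $(x, \theta)$ {\it singular} if it has no neighborhood where $f$ is either identically zero, or positive and $C^1$. By (T2) and (T3), away from a thin set of parameters the singular points locally form finitely many graphs $x = a_i(\theta)$. These are the cusps, jumps, zeros, poles and endpoints. If all $a_i$ are constant on an open cube, then Theorem~\ref{thm:main} applies to this cube. Thus a fast rate throughout the cube forces one of the singular points to move.

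\section{The General Case}

In higher dimensions, Lemma~\ref{lemma:Fisher} fails. One moment condition takes its place.

\begin{theorem}
\label{thm:general}
Impose Assumptions~\ref{asmp:basic} and~\ref{asmp:moment}, and let the family be smooth or continuous. Then there is a thin set $E$ such that $\Theta\setminus E$ is regular. If $\nu$ is the Lebesgue measure, we can choose $E$ so that $\Sigma$ is invertible on $\Theta\setminus E$.
\end{theorem}

The proof is in Section 6. Here we show that both restrictions on $p$ are needed for smooth families.

First, take the family of \cite{Sarantsev} with exponential $W$. It is smooth and tame, with $d = 2$. Its score has the law of $Z/\sqrt W$, where $Z$ is standard normal and independent of $W$. So all moments of order $p < 2$ are finite and constant in $\theta$. Yet the MLE has rate $\sqrt{n\ln n}$. Hence we cannot drop the condition $p \ge 2$.

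Second, we cannot replace $p > m$ by $p \ge m$.

\begin{theorem}
\label{thm:sharp}
Let $d \ge 3$ and $k = d - 1$. There is an identifiable tame family of positive real analytic Lebesgue densities on a half-space of $\mathbb R^d$, with $\Theta = \mathbb R^k$, such that:

\textsc{(A)} The moment $\mathbb E_{\theta}|s|^{d-1}$ is finite and does not depend on $\theta$.

\textsc{(B)} For every compact set $K$ and every interior point $\theta$ of $K$, the MLE over $K$ is inconsistent.
\end{theorem}

\begin{proof}
Let $\psi(r) = \ln\ln(3 + r^{-2})$. For $y \in \mathbb R^k$ and $w > 0$, put $\Psi(y, w) = \psi(\sqrt{|y|^2 + \varepsilon(w)})$, where $\varepsilon(w) > 0$ is determined by
$$
\ln\Psi(0, w) = \exp(e^w).
$$
Then $0 < \ln\ln 3 \le \Psi(y, w) \le \psi(|y|)$. Let the observation $(X, W)$ have density
$$
f(x, w, \theta) = c\,\exp(-w - |x - \theta|^2)\,\Psi(x - \theta, w)^k.
$$
This is a location family, so it is identifiable.

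\textsc{(A)} We have $|\psi'(r)| \le \lambda(r) := 2/(r\ln(3 + r^{-2}))$. The function $\lambda$ is decreasing: the derivative of its denominator is $\ln u - 2 + 6/u \ge \ln 6 - 1$, where $u = 3 + r^{-2}$. Hence $|\nabla_y\Psi| \le \lambda(|y|)$. With $y = x - \theta$,
$$
|s|^kf \le Ce^{-w - |y|^2}\left(|y|^k\psi(|y|)^k + \lambda(|y|)^k\right).
$$
This is integrable, because $\int_0^{1/2}r^{-1}|\ln r|^{-k}\,\mathrm{d}r < \infty$ for $k \ge 2$. By translation, the moment does not depend on $\theta$.

\textsc{(B)} Take a closed ball $U \subset K$ at distance $2b > 0$ from $\theta$. The bounds on $\Psi$ give
$$
\mathbb P(X \in U,\ W > 1 + \ln n) \ge c/n,\qquad \mathbb P(W > \ln n) \le C/n.
$$
So the following event has probability bounded away from zero for large $n$: some index $i$ has $X_i \in U$ and $W_i > 1 + \ln n$, all other indices $j$ have $W_j \le \ln n$, and $\sum_j(|X_j|^2 + W_j) \le Cn$. On this event,
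$$
\ell_n(X_i) \ge ke^{en} - Cn,\qquad \sup\limits_{|\eta - \theta| \le b}\ell_n(\eta) \le kne^n + Cn.
$$
For large $n$, this forces $|\hat{\theta}_n - \theta| > b$.
\end{proof}

\section{Convergence Rates}

In this section, we drop tameness. Then the conjecture from \cite{Sarantsev} fails at every value of the parameter.

\subsection{Log-concave location families} We place steep smooth walls in the two tails of a Gaussian density. Each wall acts as an endpoint for a long range of sample sizes. A steep wall makes the next wall on the same side almost invisible, but it does not affect the other side. So the two tails can take turns.

\begin{theorem}
\label{thm:fast}
Consider location families $f(x - \theta)$ on $\mathbb R$.

\textsc{(A)} For every positive sequence $r_n = o(n)$, there is a positive real analytic density $f$ with $(\ln f)'' \le -2$ such that the MLE exists, is unique, and satisfies $r_n(\hat{\theta}_n - \theta) \to 0$ in probability for all $\theta$.

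\textsc{(B)} If $f$ is positive and log-concave, and $T_n$ is a translation equivariant estimate, then $n(T_n - \theta)$ is not tight.
\end{theorem}

\begin{proof}
\textsc{(A)} We can assume $r_n \ge \sqrt n$. Put $t_n = (nr_n)^{-1/2}$. Then $t_n \to 0$, $r_nt_n \to 0$, and $nt_n \to \infty$. For positive integers $M_1 < M_2 < \ldots$ to be chosen, let
$$
V(x) = x^2 + \sum\limits_{j=1}^{\infty}\ln\left(1 + \exp\left[M_j((-1)^jx - j)\right]\right),\qquad f = c_0e^{-V}.
$$
On a complex disc around any real point, all but finitely many terms are holomorphic and bounded by $2e^{-M_j}$. So $V$ is real analytic. Also, $V'' \ge 2$, which gives existence and uniqueness of the MLE. Since $V(x) \ge x^2$, the normalizing constant satisfies $c_0 \ge \pi^{-1/2}$.

Let $V_j$ be $V$ without its $j$th term, and let $J_j = \{x : |(-1)^jx - j| \le 1/2\}$. If $x \in J_j$, $i \ge j - 1$ and $i \ne j$, then $(-1)^ix - i \le -1/2$. These terms and their derivatives contribute at most $\sum_{M \ge 1}(1 + M)e^{-M/2}$ in total. Therefore,
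$$
V_j + |V_j'| \le A_j\quad\mbox{on}\quad J_j,
$$
where $A_j \ge 2$ depends only on $j$ and $M_1, \ldots, M_{j-2}$.

Let $8/M_j \le t \le 1/A_j$. Suppose $j$ is even; the odd case is its mirror image. For $x \in [j - t/2, j]$, we have $V(x) \le A_j + \ln 2$ and
$$
V(x + t) - V(x) \ge M_jt/2 - \ln 2 - 1 \ge 2.
$$
Integrating over these $x$, we get, with an absolute constant $c$,
\begin{equation}
\label{eq:wall}
h^2(0, t) \ge c\,te^{-A_j}.
\end{equation}

Now choose $n_1 < n_2 < \ldots$ so that $t_n \le 1/A_j$ and $nt_n \ge je^{A_j}$ for all $n \ge n_j$, and put $M_j = 8n_{j+1}$. This recursion is legitimate, because $n_{j+1}$ depends only on $M_1, \ldots, M_{j-1}$. For $n_j \le n < n_{j+1}$, we have $t_n \ge 1/n \ge 8/M_j$. So~\eqref{eq:wall} gives $nh^2(0, t_n) \ge cj$.

By concavity, $|\hat{\theta}_n - \theta| > t_n$ implies $\ell_n(\theta \pm t_n) \ge \ell_n(\theta)$ for one of the two signs. Apply Markov's inequality to the square root of the likelihood ratio:
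$$
\mathbb P(|\hat{\theta}_n - \theta| > t_n) \le 2\left(1 - h^2(0, t_n)/2\right)^n \to 0.
$$

\textsc{(B)} The function $\sqrt f$ is locally Lipschitz, and $f$ is monotone in each tail. For each large $a$, as $t \downarrow 0$,
$$
h^2(0, t) \le O(t^2) + \int_{|x| > a}|f(x + t) - f(x)|\,\mathrm{d}x \le O(t^2) + t\left(f(a) + f(t - a)\right).
$$
Hence $h^2(0, t) = o(t)$. For fixed $M > 0$, the total variation distance between the laws of the sample under $\theta$ and under $\theta + 3M/n$ thus tends to zero. By equivariance, the disjoint events $\{|n(T_n - \theta)| \le M\}$ and $\{|n(T_n - \theta) - 3M| \le M\}$ have asymptotically equal probabilities under $\theta$. So the first has probability at most $1/2 + o(1)$.
\end{proof}

\subsection{An explicit example} Without log-concavity, one sine is enough to exceed any power of $n$.

\begin{example}
Fix $\beta \in (0, 1/2)$, and let
$$
f(x, \theta) = \frac{\exp\left[-x^2\sin^2(x - \theta)\right]}{N(\theta)(1 + x^2)^{\beta}},\qquad x \in \mathbb R,\quad |\theta| \le 1/2.
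$$
The period around $\theta + j\pi$ has mass of order $|j|^{-2\beta - 1}$. Substituting $x = y + \theta$ in the integral $N(\theta)$, we get an integrand which is holomorphic in $\theta$ near the real segment and has an integrable majorant. So $f$ is positive and real analytic in $(x, \theta)$.

We have $\mathbb P(|X| > u) \ge cu^{-2\beta}$ for $u \ge 1$. Hence $S_n = \sum_iX_i^2$ satisfies $1/S_n = O_{\mathbb P}(n^{-1/\beta})$. Let $T_n(\eta) = \sum_iX_i^2\sin^2(X_i - \eta)$. The bound $ue^{-u} \le e^{-u/2}$ shows that $\mathbb E\,T_n(\theta) \le Cn$. Since $\ln N$ is bounded, every MLE over $[-1/2, 1/2]$ satisfies $T_n(\hat{\theta}_n) \le T_n(\theta) + Cn$. Therefore,
$$
S_n\sin^2(\hat{\theta}_n - \theta) \le 2T_n(\hat{\theta}_n) + 2T_n(\theta) = O_{\mathbb P}(n).
$$
We conclude that $\hat{\theta}_n - \theta = O_{\mathbb P}(n^{-(1 - \beta)/(2\beta)})$. The exponent tends to infinity as $\beta \to 0$.
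\end{example}

\section{Proof of Theorem~\ref{thm:general}}

\subsection{Overview of the proof} Assumption~\ref{asmp:moment} controls the score at one parameter value at a time. To study the MLE, we must control the likelihood over a whole cube of parameters. Morrey's inequality does this if $p > k$. The following version needs only $p > \min(k, d - 1)$.

\begin{theorem}
\label{thm:Morrey}
Let $D \subseteq \mathbb R^d$ and $\Theta \subseteq \mathbb R^k$ be open. Let $\Phi : D\times\Theta \to \mathbb R$ be tame, and continuous in the second argument. Take $p \ge 1$ with $p > \min(k, d - 1)$. Then there is a thin set $E$ with the following property. For each compact $K \subset \Theta\setminus E$, there are a compact set $L \subset D$ and constants $A \ge 1$, $C$, $\delta_0 > 0$ such that
\begin{equation}
\label{eq:Morrey}
\Bigl(\osc_{Q(\eta, \delta)}\Phi(x, \cdot)\Bigr)^p \le C\delta^p\avg_{Q(\eta, A\delta)}|\nabla\Phi(x, \cdot)|^p
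\end{equation}
for all $x \in D\setminus L$, $\eta \in K$, and $0 < \delta \le \delta_0$.
\end{theorem}

The usual inequality fails for $p < k$ because of narrow peaks. We show that, for $x$ near the boundary and parameters away from $E$, each peak of $\Phi(x, \cdot)$ extends to a ridge of dimension $k - d + 1$. Many slices of dimension $d - 1$ cross this ridge, and we apply Morrey's inequality on the slices. From~\eqref{eq:Morrey} we then get the bracketing bounds~\eqref{eq:bracket} and~\eqref{eq:remainder}. Standard empirical process results finish the proof.

\subsection{Proof of~(\ref{eq:Morrey})} By (T2), $\Phi(x, \cdot)$ is differentiable almost everywhere and absolutely continuous on segments. So it belongs to the Sobolev space $W^{1, p}$ of the larger cube whenever the right-hand side of~\eqref{eq:Morrey} is finite. If $k \le d - 1$, then~\eqref{eq:Morrey} is the usual Morrey inequality \cite[Section 4.5]{EG}. From now on, let $m = d - 1 < k$.

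The change of coordinates $u \mapsto u/\sqrt{1 + u^2}$ is locally bi-Lipschitz and affects only the constants. So we assume $\Theta \subseteq (-1, 1)^k$. By compactness, it suffices to prove~\eqref{eq:Morrey} for $\eta$ near a given point $\theta \in \Theta\setminus E$.

\smallskip

{\it Step 1: Stratification.} Fix $I$ with $|I| = k - m$, and fix $j \in I$. Write a parameter as $(y, z, w)$. Here $y \in \mathbb R^m$ collects the coordinates outside $I$, $z$ is the $j$th coordinate, and $w$ collects the other coordinates in $I$. For fixed $x$ and $w$, regard $\Phi$ as a function on the slice
$$
Z_{m+1} = \{(y, z) : (y, z, w) \in \Theta\}.
$$
On a submanifold of the slice, let $\xi$ be the orthogonal projection of the unit vector $e_z$ onto the tangent space.

For $i = m + 1, \ldots, 1$, define $S_i$ and $Z_{i-1}$ as follows. A point of $Z_i$ belongs to $S_i$ if, in some neighborhood of this point, $Z_i$ is a $C^2$ manifold of dimension $i$, the restriction of $\Phi$ to $Z_i$ is $C^1$, and its derivative along $\xi$ has constant sign. Put $Z_{i-1} = Z_i\setminus S_i$. By (T2) and (T3), $Z_{i-1}$ is closed in the slice and has dimension at most $i - 1$. Finally, put $S_0 = Z_0$, with $\xi = 0$ there.

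Each point of the slice lies in exactly one $S_i$, so $\xi$ is now defined everywhere. By (T1), the whole construction is tame in $(x, w)$. Define
$$
\Gamma_{I, j}(x, z, w) = \inf\{|\xi(y, z)| : (y, z, w) \in \Theta\},
$$
with the value $1$ if there is no such $y$.

\smallskip

{\it Step 2: The field $\xi$ is rarely small.} We claim that there is a constant $C_0 \ge 1$ such that, for all $x, w$ and $\varepsilon \in (0, 1]$,
\begin{equation}
\label{eq:Sard}
\mathrm{Leb}\{z : \Gamma_{I, j}(x, z, w) < \varepsilon\} \le C_0\varepsilon.
\end{equation}
This is a simple instance of Yomdin's quantitative Sard principle \cite{YC}. We give the proof.

Let $T$ be the set in~\eqref{eq:Sard}. For $z \in T$, select $y(z)$ with $|\xi(y(z), z)| < \varepsilon$, tamely in $(x, w, \varepsilon, z)$. By (T2), apart from finitely many points, $T$ is a union of at most $n_0$ intervals of the following kind: the function $y$ is $C^1$ with monotone coordinates, and the curve $(y(z), z)$ stays in one $S_i$. The number $n_0$ does not depend on $x, w, \varepsilon$.

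The total length of these curves is at most $2(m + 1)n_0$. The vector $v = (y'(z), 1)$ is tangent to $S_i$, so
$$
1 = \langle e_z, v\rangle = \langle\xi, v\rangle \le \varepsilon|v|.
$$
Integrating over $T$, we get~\eqref{eq:Sard}.

\smallskip

{\it Step 3: A uniform lower bound.} Let $H^I_x$ be the set of points of $(-1, 1)^I$ which have no neighborhood where, for every $j \in I$, the function $\Gamma_{I, j}(x, \cdot)$ is $C^1$ and its $j$th partial derivative has constant sign. This is a tame family of sets of dimension less than $|I|$. Let $E$ be the thin set from Lemma~\ref{lemma:avoid}.

Fix $\theta \in \Theta\setminus E$. There are a compact set $L$ and $b > 0$, with $Q(\theta, 3b) \subset \Theta$, such that each $x \in D\setminus L$ has an $I$ with $Q(\theta_I, 3b)\cap H^I_x = \varnothing$. Fix such $x$ and $I$. No constant below depends on them.

For $j \in I$, the function $\Gamma_{I, j}$ is monotone in $z$ on $Q(\theta_I, 3b)$. If it is less than $\varepsilon$ at a point of $Q(\theta_I, 2b)$, then it is less than $\varepsilon$ on a $z$-interval of length $b$. By~\eqref{eq:Sard}, this implies $b \le C_0\varepsilon$. Thus, for each $j \in I$, the corresponding field satisfies
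\begin{equation}
\label{eq:transversal}
|\xi| \ge \gamma := b/C_0\quad\mbox{on}\quad Q(\theta, 2b).
\end{equation}
In particular, this cube contains no points of $S_0$.

\smallskip

{\it Step 4: Ridges.} Put $A = 1 + k(m + 1)/\gamma$. Take $\eta \in Q(\theta, b)$ and $\delta < b/A$, and let $Q = Q(\eta, A\delta)$. We claim that for each $\zeta \in Q(\eta, \delta)$,
\begin{equation}
\label{eq:ridge}
\mathrm{Leb}\left\{u_I : u \in Q,\ \Phi(x, u) \ge \Phi(x, \zeta)\right\} \ge \delta^{k - m},
\end{equation}
and that the same is true with $\Phi(x, u) \le \Phi(x, \zeta)$.

Fix $j \in I$. Starting from $\zeta$, follow the $C^1$ vector field $\pm\xi/|\xi|^2$ inside the manifold $S_i$ which contains the starting point. Choose the sign so that $\Phi$ does not decrease. One sign works for the whole trajectory, since the derivative of $\Phi$ along $\xi$ has locally constant sign on $S_i$. Along the trajectory, $w$ is fixed, and $z$ moves in one direction with unit speed. By~\eqref{eq:transversal}, the total speed is at most $1/\gamma$.

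If the trajectory exists up to time $\delta$, stop there. Otherwise, it has a limit point, which lies in the closed set $Z_i$ but not in $S_i$. So this point lies in $S_{i'}$ for some $1 \le i' < i$. By continuity, $\Phi$ has not decreased. Start again from this point, with the clock reset.

The dimension drops at each restart. Hence one of the first $m + 1$ trajectories runs for the full time $\delta$. The total distance traveled is at most $(m + 1)\delta/\gamma$. We have found an interval of length $\delta$ in which each value of the $j$th coordinate is taken at a point where $\Phi \ge \Phi(x, \zeta)$. The other coordinates in $I$ are unchanged.

From each of these points, repeat the construction with the next index in $I$, and so on. Later moves do not change the coordinates in $I$ treated earlier. By the choice of $A$, all paths stay in $Q \subset Q(\theta, 2b)$. The set in~\eqref{eq:ridge} is compact, and Fubini's theorem gives the stated bound. Reversing the signs of the fields gives the second claim.

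\smallskip

{\it Step 5: Slices.} Let $a = \avg_Q\Phi(x, \cdot)$. For $t \in Q(\eta_I, A\delta)$, let $F(t)$ be the maximum of $|\Phi(x, \cdot) - a|$ over the $m$-dimensional slice $Q_t = \{u \in Q : u_I = t\}$. Since $p > m$, Morrey's inequality on $Q_t$ gives, for almost every $t$,
$$
F(t)^p \le C\avg_{Q_t}\left(|\Phi - a|^p + \delta^p|\nabla\Phi|^p\right).
$$
For $m = 0$, the slice is a point, and this is trivial. Average over $t$, and apply the Poincar\'e inequality on $Q$:
$$
\avg F^p \le C\delta^p\avg_Q|\nabla\Phi|^p.
$$
On the other hand, take $\zeta \in Q(\eta, \delta)$. By Step 4, $F \ge |\Phi(x, \zeta) - a|$ on a set of measure at least $\delta^{k - m}$. Therefore, $|\Phi(x, \zeta) - a|^p \le (2A)^{k - m}\avg F^p$. This proves~\eqref{eq:Morrey} and Theorem~\ref{thm:Morrey}.

\subsection{Bracketing bounds} We return to Theorem~\ref{thm:general}. Put $\Phi = q^{1/p}$. In the smooth case, apply Theorem~\ref{thm:Morrey} to $\Phi$. In the continuous case, apply it on $D\times\mathbb R \subseteq \mathbb R^{d+1}$, with $\Phi$ independent of the extra variable. A compact set contains no line $\{x\}\times\mathbb R$. So in this case~\eqref{eq:Morrey} holds for all $x \in D$. Let $E$ be the resulting thin set.

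Call $x$ {\it good} for $\theta$ if, near $\theta$, the function $q(x, \cdot)$ is either identically zero, or positive and $C^1$. In the smooth case, every $x$ is good. In the continuous case, the pairs $(x, \theta)$ which are not good form a tame set of dimension less than $d + k$. By (T3), its fiber over $\theta$ is Lebesgue null, unless $\theta$ lies in a thin set. Add this set to $E$. Now, for each $\theta \in \Theta\setminus E$, $\nu$-almost every $x$ is good.

Fix a compact set $K \subset \Theta\setminus E$. For $\eta \in K$ and small $\delta$, define
$$
B = (1 + |s|^p)f,\qquad \overline B(x) = \avg_{Q(\eta, A\delta)}B(x, \cdot).
$$
Near $K$, the functions $N$, $1/N$ and $\nabla N$ are bounded. Hence $\Phi^p + |\nabla\Phi|^p \le CB$ for almost all parameter values. Together with~\eqref{eq:Morrey}, this gives, on $Q(\eta, \delta)$,
$$
\min\Phi \le C\overline B^{1/p},\qquad \osc\Phi \le C\delta\overline B^{1/p}.
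$$
So $g = f^{1/p} = N^{-1/p}\Phi$ satisfies $\max g \le C\overline B^{1/p}$ and $\osc g \le C\delta\overline B^{1/p}$. Since $\sqrt f = g^{p/2}$ and $p \ge 2$,
\begin{equation}
\label{eq:pointwise}
\Bigl(\osc_{Q(\eta, \delta)}\sqrt{f(x, \cdot)}\Bigr)^2 \le C\delta^2\overline B(x).
\end{equation}
In the smooth case, this argument covers $x \notin L$. For $x \in L$, the function $f$ is bounded below and $\nabla\sqrt f$ is bounded, so~\eqref{eq:pointwise} holds there too. By Assumption~\ref{asmp:moment}, $\int B\,\mathrm{d}\nu$ is locally bounded. Integrating~\eqref{eq:pointwise}, we get
\begin{equation}
\label{eq:bracket}
\Bigl\|\osc_{Q(\eta, \delta)}\sqrt f\Bigr\|_{L^2(\nu)} \le C\delta,\qquad \eta \in K,\quad \delta \le \delta_0.
\end{equation}

Next, fix an interior point $\theta$ of $K$, and define the remainder
$$
R(x, \eta) = \sqrt{f(x, \eta)} - \sqrt{f(x, \theta)} - \tfrac12(\eta - \theta)^{\top}s(x, \theta)\sqrt{f(x, \theta)}.
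$$
We claim that there is a function $\kappa$, with $\kappa(\tau) \to 0$ as $\tau \to 0$, such that
\begin{equation}
\label{eq:remainder}
\Bigl\|\osc_{Q(\eta, \delta)}R\Bigr\|_{L^2(\nu)} \le \kappa(\tau)\delta\quad\mbox{whenever}\quad Q(\eta, \delta) \subseteq Q(\theta, \tau).
\end{equation}

Fix $\varepsilon > 0$. Let $D_{\tau}$ be the set of $x$ for which $R(x, \cdot)$ is $C^1$ near $Q(\theta, \tau)$, with $|\nabla R| \le \varepsilon\sqrt{f(x, \theta)}$ on this cube. As $\tau \downarrow 0$, these sets increase, and their union contains all good $x$. Choose $\tau_0$ so that
\begin{equation}
\label{eq:tail}
\int_{D\setminus D_{\tau_0}}B(x, \theta)\,\nu(\mathrm{d}x) < \varepsilon^2.
\end{equation}
As $\zeta \to \theta$, we have $B(x, \zeta) \to B(x, \theta)$ for good $x$. The integrals also converge, by Assumption~\ref{asmp:moment}. By Scheff\'e's lemma, the convergence holds in $L^1(\nu)$. So~\eqref{eq:tail} remains true with $\theta$ replaced by any nearby $\zeta$.

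Now let $\tau$ be small. The set $D_{\tau_0}$ contributes at most $C\varepsilon\delta$ to the norm in~\eqref{eq:remainder}, by its definition. The complement also contributes at most $C\varepsilon\delta$, by~\eqref{eq:pointwise}, \eqref{eq:tail}, and the bound $|s|^2f \le B$. The constant $C$ does not depend on $\varepsilon$. This proves~\eqref{eq:remainder}.

Since $R(x, \theta) = 0$, the choice $Q(\eta, \delta) = Q(\theta, \tau)$ gives part (A) of Definition~\ref{def:regular}. In particular,
\begin{equation}
\label{eq:DQM}
\mathbb E_{\theta}[s] = 0,\qquad h^2(\theta, \theta + v) = \tfrac14v^{\top}\Sigma(\theta)v + o(|v|^2),
\end{equation}
see \cite[Theorem 7.2]{vdV} for the first identity.

\subsection{Proof of~(\ref{eq:Fisher})} Let $\Sigma = \Sigma(\theta)$ be invertible. A maximizer over $K$ exists, since the likelihood is continuous. The function $h(\theta, \cdot)$ is continuous on $K$ by~\eqref{eq:bracket}, and vanishes only at $\theta$. With~\eqref{eq:DQM}, this gives $h(\theta, \eta) \ge c|\eta - \theta|$ on $K$.

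Cover the set $\{\eta \in K : h(\theta, \eta) \le r\}$ by small cubes, and take the minimum and the maximum of $\sqrt f$ over each cube. By~\eqref{eq:bracket}, for $0 < \varepsilon \le r$, the corresponding functions $\sqrt{f(\cdot, \eta)}$ lie in at most $(Cr/\varepsilon)^k$ brackets of $L^2(\nu)$-size $\varepsilon$. So the bracketing entropy integral of this Hellinger ball is at most $Cr$.

Under this condition, \cite[Theorem 7.4]{Geer} gives $\mathbb P(h(\theta, \hat{\theta}_n) > r) \le C\exp(-cnr^2)$ for $r \ge C/\sqrt n$. Consequently,
\begin{equation}
\label{eq:tight}
\mathbb P\left(\sqrt n|\hat{\theta}_n - \theta| > t\right) \le Ce^{-ct^2},\qquad t > 0,\quad n \ge 1.
\end{equation}

Fix $M > 0$, and let $\kappa_n = \kappa(M/\sqrt n)$. For $u \in Q(0, M)$, put $\eta = \theta + u/\sqrt n$ and
$$
Y_i(u) = \sqrt{\frac{f(X_i, \eta)}{f(X_i, \theta)}} - 1 = \frac{u^{\top}s(X_i, \theta)}{2\sqrt n} + R_i(u),\qquad R_i(u) = \frac{R(X_i, \eta)}{\sqrt{f(X_i, \theta)}}.
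$$
By~\eqref{eq:remainder}, the class of variables $\sqrt nR_1(u)$ has an envelope of $L^2$-norm at most $M\kappa_n$. For each integer $j \ge 1$, it is covered by $j^k$ brackets of size $M\kappa_n/j$. The expected supremum of an empirical process is at most a constant times the bracketing entropy integral up to the norm of the envelope \cite[Corollary 19.35]{vdV}. Therefore,
$$
\mathbb E\sup\limits_u\Bigl|\sum\limits_{i=1}^n\left(R_i(u) - \mathbb ER_i(u)\right)\Bigr| \le CM\kappa_n \to 0,\qquad \mathbb E\sum\limits_{i=1}^n\sup\limits_uR_i(u)^2 \le M^2\kappa_n^2 \to 0.
$$

Let $\Delta_n = n^{-1/2}\sum_is(X_i, \theta)$. Note that $\mathbb EY_i(u) = -h^2(\theta, \eta)/2$. Using~\eqref{eq:DQM} and square integrability of the score, we get, uniformly in $u \in Q(0, M)$,
$$
\sum\limits_iY_i = \tfrac12u^{\top}\Delta_n - \tfrac18u^{\top}\Sigma u + o_{\mathbb P}(1),\quad \sum\limits_iY_i^2 = \tfrac14u^{\top}\Sigma u + o_{\mathbb P}(1),\quad \max\limits_i|Y_i| = o_{\mathbb P}(1).
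$$
Since $2\ln(1 + y) = 2y - y^2 + O(|y|^3)$, it follows that
\begin{equation}
\label{eq:LAN}
\sup\limits_{u \in Q(0, M)}\left|\ell_n(\theta + u/\sqrt n) - \ell_n(\theta) - u^{\top}\Delta_n + \tfrac12u^{\top}\Sigma u\right| = o_{\mathbb P}(1).
\end{equation}

The quadratic function $u^{\top}\Delta_n - u^{\top}\Sigma u/2$ is strictly concave, with maximum at $\Sigma^{-1}\Delta_n$. This sequence is tight, and so is $\sqrt n(\hat{\theta}_n - \theta)$. Since $\theta$ is interior to $K$, we conclude from~\eqref{eq:LAN} that
$$
\sqrt n(\hat{\theta}_n - \theta) = \Sigma^{-1}\Delta_n + o_{\mathbb P}(1),\qquad 2(\ell_n(\hat{\theta}_n) - \ell_n(\theta)) = \Delta_n^{\top}\Sigma^{-1}\Delta_n + o_{\mathbb P}(1).
$$
By the Central Limit Theorem, $\Delta_n \stackrel{d}{\to} \mathcal N(0, \Sigma)$. Convergence of moments follows from~\eqref{eq:tight}. This proves part (B) of Definition~\ref{def:regular}.

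\subsection{Invertibility of the Fisher information} Let $\nu$ be the Lebesgue measure. We adapt an argument of Rothenberg \cite{Rothenberg}. For $\theta \in \Theta\setminus E$, the score has mean zero. So $\Sigma(\theta)v = 0$ if and only if $v^{\top}\nabla\ln q(\cdot, \theta)$ is almost everywhere constant on $\{q(\cdot, \theta) > 0\}$. A tame set is Lebesgue null exactly when it has empty interior. Hence this condition on $(\theta, v)$ is tame.

Suppose the set of $\theta \in \Theta\setminus E$ with singular $\Sigma(\theta)$ has an interior point. By (T1) and (T2), on some open set there is a $C^1$ field of unit vectors $v(\theta)$ with $\Sigma(\theta)v(\theta) = 0$. Along an integral curve of this field, the map $\theta \mapsto \sqrt{f(\cdot, \theta)} \in L^2(\nu)$ has zero derivative. So it is constant there, which contradicts Assumption~\ref{asmp:basic}. Thus the closure of this set is thin. Adding it to $E$ completes the proof of Theorem~\ref{thm:general}.

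\begin{thebibliography}{99}

\bibitem{BS} \textsc{A. B\"ucher, J. Segers} (2017). On the maximum likelihood estimator for the Generalized Extreme-Value distribution. \textit{Extremes} \textbf{20}, 839--872.

\bibitem{CV} \textsc{S. Compton, G. Valiant} (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

\bibitem{Cramer} \textsc{H. Cram\'er} (1946). \textit{Mathematical Methods of Statistics.} Princeton University Press.

\bibitem{Dries} \textsc{L. van den Dries} (1998). \textit{Tame Topology and O-minimal Structures.} Cambridge University Press.

\bibitem{Limits} \textsc{L. van den Dries} (2005). Limit sets in o-minimal structures. In \textit{O-minimal Structures: Proceedings of the RAAG Summer School, Lisbon 2003.} Cuvillier.

\bibitem{DM} \textsc{L. van den Dries, C. Miller} (1996). Geometric categories and o-minimal structures. \textit{Duke Math. J.} \textbf{84}, 497--540.

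\bibitem{DS} \textsc{L. van den Dries, P. Speissegger} (2000). The field of reals with multisummable series and the exponential function. \textit{Proc. London Math. Soc.} \textbf{81}, 513--565.

\bibitem{EG} \textsc{L. C. Evans, R. F. Gariepy} (1992). \textit{Measure Theory and Fine Properties of Functions.} CRC Press.

\bibitem{Geer} \textsc{S. van de Geer} (2000). \textit{Empirical Processes in M-Estimation.} Cambridge University Press.

\bibitem{IH} \textsc{I. A. Ibragimov, R. Z. Has'minskii} (1981). \textit{Statistical Estimation: Asymptotic Theory.} Springer.

\bibitem{LeCam} \textsc{L. Le Cam} (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. \textit{Ann. Math. Statist.} \textbf{41}, 802--828.

\bibitem{LS} \textsc{J.-M. Lion, P. Speissegger} (2004). A geometric proof of the definability of Hausdorff limits. \textit{Selecta Math.} \textbf{10}, 377--390.

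\bibitem{NWG} \textsc{H. D. Nguyen, J. Westerhout, X. Guo} (2026). On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

\bibitem{Rothenberg} \textsc{T. J. Rothenberg} (1971). Identification in parametric models. \textit{Econometrica} \textbf{39}, 577--591.

\bibitem{Sarantsev} \textsc{A. Sarantsev} (2026). Fast convergence for weighted least squares estimates. arXiv:2605.00198.

\bibitem{Smith} \textsc{R. L. Smith} (1985). Maximum likelihood estimation in a class of nonregular cases. \textit{Biometrika} \textbf{72}, 67--90.

\bibitem{Speissegger} \textsc{P. Speissegger} (1999). The Pfaffian closure of an o-minimal structure. \textit{J. Reine Angew. Math.} \textbf{508}, 189--211.

\bibitem{vdV} \textsc{A. W. van der Vaart} (1998). \textit{Asymptotic Statistics.} Cambridge University Press.

\bibitem{WG} \textsc{Q. Wang, C. Gao} (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

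\bibitem{Watanabe} \textsc{S. Watanabe} (2009). \textit{Algebraic Geometry and Statistical Learning Theory.} Cambridge University Press.

\bibitem{Wilkie} \textsc{A. J. Wilkie} (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \textit{J. Amer. Math. Soc.} \textbf{9}, 1051--1094.

\bibitem{YC} \textsc{Y. Yomdin, G. Comte} (2004). \textit{Tame Geometry with Application in Smooth Analysis.} Lecture Notes in Mathematics \textbf{1834}, Springer.

\end{thebibliography}

\end{document}
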